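# The Tail–Bulk Frontier: Sharp Limits of Scenario Generation for Linear Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-guided generators are benchmarked against $N$ independent draws from the true law, and are asked to improve the tail while leaving the bulk intact. We determine how far any generator can go for uniformly distributed linear portfolios of a fixed number $d\ge2$ of assets. Tail error is the excess of TailDiff's tail score at a fixed level $\alpha$, and bulk error is the excess of the ordinary CRPS. For every absolutely continuous target with finite mean, keeping the bulk error of the same order as independent sampling forces tail error $\Omega(N^{-1-2/(d+1)})$. This is attained for smooth positive densities with sufficient decay and a point of halfspace depth above $\alpha$. For these targets, the optimal tail error under a bulk budget $b$ has order $N^{-2}b^{-(d-1)/(d+1)}$ over an explicit range of $b$. We also find the optimal exponent without a bulk constraint for equally weighted scenarios, $\alpha<1/2$, and every multivariate Student $t$ law with finite mean. Even degrees of freedom form an exceptional case.

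## 1 Introduction

A risk simulator returns one finite batch of scenarios, from which the risk of many portfolios is estimated. TailDiff [Zhao et al., 2026] couples the members of this batch through a proper score for the projected tail law. On synthetic data it nearly matches an oracle that draws $N$ independent scenarios, with little change to the bulk.

A coupled batch can do better than independent draws, which raises two questions. How small can the tail error be, and must the bulk pay for it? At the population level there is no conflict, because the true law minimises both errors. At a finite budget there is a conflict, and we find its exact order.

The paper makes three contributions.

- **Lower bound:** For every absolutely continuous target with finite mean, we prove an inequality between the tail and bulk errors of any $N$ scenarios, even with arbitrary weights.
- **Construction:** For targets satisfying Assumption 1, a sampler supported on rays attains this bound over an explicit range. Each of its scenarios has exactly the target law.
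- **Heavy tails:** For Student $t_\nu$ targets with $\nu>1$ and $\alpha<1/2$, the least tail error of $N$ equally weighted scenarios is $N^{-2+\kappa+o(1)}$. Here $\kappa=1/\nu$ if $\nu$ is an even integer, and $\kappa=\max\{1/\nu,\,d/(d+\nu)\}$ otherwise.

Table 1: Orders of the expected errors for a nondegenerate Gaussian target, $\alpha<1/2$ and small $\varepsilon>0$. Both errors are on a squared scale. In the last three rows, the tail error is optimal for the given bulk error.

| Batch | Bulk error | Tail error | Tail error, $d=5$ |
|---|---|---|---|
| Independent oracle | $N^{-1}$ | at least $N^{-1}$ | at least $N^{-1}$ |
| Optimal bulk | $N^{-1-1/d}$ | $N^{-1-1/d}$ | $N^{-6/5}$ |
| Oracle-level bulk | $N^{-1}$ | $N^{-1-2/(d+1)}$ | $N^{-4/3}$ |
| Slowly converging bulk | $N^{-\varepsilon}$ | $N^{-2+\varepsilon(d-1)/(d+1)}$ | $N^{-2+2\varepsilon/3}$ |

## 2 Related Work

### 2.1 Tail-Aware Generation and Variance Reduction

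TailGAN [Cont et al., 2025] trains on Value-at-Risk (VaR) and Expected Shortfall (ES). TailDiff scores the whole tail law through the construction of Fissler et al. [2026]. Its theory identifies the population minimiser but does not give the best error at a finite budget.

For scrambled nets, under regularity conditions, He and Wang [2017] combine a variance bound $O(N^{-1-1/d})$ for the empirical distribution function with other estimates to obtain mean squared ES error $O(N^{-1-1/(2d-1)+\varepsilon})$. Spherical–radial integration [Deák, 1980] and preintegration [Gilbert et al., 2021] smooth an indicator by integrating out one variable. These methods estimate a given functional, whereas we need one scenario set for all portfolios. We borrow their smoothing idea and combine it with stratification along a curve, as in He and Owen [2016].

### 2.2 Halfspace Discrepancy

Our bulk error is the squared $L^2$ halfspace discrepancy, which is proportional to the squared energy distance. Its optimal order $N^{-1-1/d}$ goes back to work of Beck [1983] and Alexander [1990]. The closest recent result is the sharp rate of Colasanto et al. [2026] for Ahlfors regular targets with compact connected support. Size-sensitive bounds [Ezra, 2014] retain the classical exponent for halfspaces holding a fixed fraction of the mass.

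The classical rate is one endpoint of our frontier, and everywhere else on the frontier the tail error is smaller. Our lower bound uses bumps on empty cells, a standard device in quadrature. It also averages over rotated thin boxes, an idea used on the Fourier side by Brandolini and Travaglini [2022] and by Bilyk and Mastrianni [2022]. Those papers bound a single discrepancy. We are not aware of an earlier sharp trade-off between tail and central halfspaces.

### 2.3 What Projected Tails Cannot See

Hyperplanes that avoid a ball do not stably detect all singularities outside it [Quinto, 1993]. Integer tail indices are known exceptions to Cramér–Wold theorems for regular variation [Basrak et al., 2002; Hult and Lindskog, 2006; Boman and Lindskog, 2009]. These phenomena motivate our constructions. Our results turn them into optimal finite-budget rates.

## 3 The Finite-Budget Problem

### 3.1 From Scenarios to Tail and Bulk Error

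Fix $d\ge2$ and $\alpha\in(0,1)$. The target $P$ is an absolutely continuous law on $\mathbb R^d$ with finite first moment. A portfolio $\theta$ is drawn from the uniform law $\sigma$ on $S^{d-1}$ and has outcome $\theta\cdot y$. For a scenario law $\mu$, put
$$F_\theta(x)=P\{\theta\cdot y\le x\},\qquad \widehat F_\theta(x)=\mu\{\theta\cdot y\le x\},\qquad \Delta(\theta,x)=\widehat F_\theta(x)-F_\theta(x).$$
Write $\|\cdot\|$ for the norm of $L^2(\sigma\otimes dx)$, with a subscript to restrict the domain. Constants in $\lesssim$ and $\asymp$ may depend on $P,d,\alpha$ and fixed auxiliary exponents, but not on $N$, the scenarios or the bulk budget.

The **bulk error** is the average excess CRPS,
$$\mathsf B(\mu)=\|\Delta\|^2 .$$

The **tail error** $\mathsf T(\mu)$ is the average excess of TailDiff's tail-law CRPS. Let $J_\theta$ be the interval between the lower $\alpha$-quantiles of $F_\theta$ and $\widehat F_\theta$, and write $F^\alpha=\min\{F,\alpha\}/\alpha$. Equations (36)–(42) of Zhao et al. [2026] and Fubini's theorem give
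$$\mathsf T(\mu)=\int\left[\int_{J_\theta}(3-2\widehat F^\alpha_\theta)\,|F_\theta-\alpha|\,dx+\alpha\int_{\mathbb R}(\widehat F_\theta^\alpha-F_\theta^\alpha)^2dx\right]d\sigma(\theta).\tag{1}$$
The reader may take (1) as the definition. We call its two parts the boundary term and the shape term.

### 3.2 Two Elementary Facts

Where $F_\theta\le\alpha/2$, we have $|\min\{\widehat F_\theta,\alpha\}-F_\theta|\ge\frac\alpha2|\Delta|$. Hence
$$\mathsf T(\mu)\ge\tfrac\alpha4\,\|\Delta\|^2_{\{F_\theta(x)\le\alpha/2\}}.\tag{2}$$
Passing to complementary halfspaces gives
$$\Delta(-\theta,-x)=-\Delta(\theta,x)\quad\text{almost everywhere.}\tag{3}$$
Thus, when $\mathsf T\ll\mathsf B$, almost all of $\mathsf B$ comes from the central band $\alpha/2<F_\theta<1-\alpha/2$. For independent draws, $\mathbb E\Delta^2=F_\theta(1-F_\theta)/N$, so $\mathbb E\mathsf B\asymp N^{-1}$ and $\mathbb E\mathsf T\gtrsim N^{-1}$.

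## 4 Ray-Stratified Sampling

**Assumption 1** (with index $\nu>1$). *The target has a smooth density $p>0$ with $|\partial^\beta p(y)|\le C_\beta(1+|y|)^{-d-\nu-|\beta|}$ for every multi-index $\beta$. Moreover, $F_\theta(0)>\alpha$ for every $\theta$.*

Both errors are translation invariant, so the second condition only asks for a point of halfspace depth above $\alpha$. Such a point exists if $P$ is centrally symmetric and $\alpha<1/2$. By the centrepoint theorem, one also exists whenever $\alpha<1/(d+1)$. Student $t_\nu$ laws satisfy the first condition with index $\nu$. Finite mixtures of nondegenerate Gaussians satisfy it with every index.

### 4.1 Collapse Each Shell onto Rays

Let $R_k=2^k$ for $k\ge0$. A smooth dyadic partition of unity gives $p=\sum_kp_k$, where $p_k\ge0$ is supported in $|y|\le2R_k$ and, for $k\ge1$, in $|y|\ge R_k/2$. The functions
$$g_k(y)=R_k^{d+\nu}p_k(R_ky)$$
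have derivatives of every order bounded uniformly in $k$.

A spherical $t$-design is a finite multiset $\mathcal D\subset S^{d-1}$ whose average agrees with $\sigma$ on polynomials of degree at most $t$. With $\omega$ the area of the sphere, define the ray measure $g^{\mathcal D}$ of a function $g$ by
$$\int f\,dg^{\mathcal D}=\frac{\omega}{|\mathcal D|}\sum_{u\in\mathcal D}\int_0^\infty f(ru)g(ru)r^{d-1}dr .$$
Choose integers $t_k\ge1$ and $t_k$-designs $\mathcal D_k$ with $O(t_k^{d-1})$ points (Appendix A.1). For a rotation $O$, set
$$\lambda_O=\sum_kp_k^{O\mathcal D_k},\qquad Z_O=\lambda_O(\mathbb R^d),\qquad Q_O=\lambda_O/Z_O .$$
The law $Q_O$ is a sum of *pieces*, one for each level $k$ and each direction in $O\mathcal D_k$.

### 4.2 Stratify Along the Rays

List the pieces by increasing level, and give them consecutive subintervals of $[0,1)$ with lengths equal to their masses. On each subinterval, let $\Gamma$ be the radial quantile map of that piece. Draw independent $U_i$ uniform on $[(i-1)/N,i/N)$. Return $X_i=\Gamma(U_i)$ and $\mu=N^{-1}\sum_i\delta_{X_i}$. Then $\mathbb E[\mu\mid O]=Q_O$.

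### 4.3 Restore the Marginal Law

Polar coordinates give $\int\lambda_O\,dO=P$ for Haar measure on $SO(d)$. In particular, $Z_O$ is a probability density on $SO(d)$. Drawing $O$ from it gives $\mathbb E\mu=\int Q_OZ_O\,dO=P$. After a uniform random permutation, the batch is exchangeable and each scenario has law $P$.

## 5 Theoretical Analysis

We first give the obstruction, then show that the ray sampler meets it, and finally remove the bulk constraint. The proofs are in Appendix B.

**The obstruction.**

**Theorem 1** (Tail–bulk inequality). *For every absolutely continuous $P$ with finite first moment and every $\alpha\in(0,1)$, there is $c>0$ with the following property. Every probability law $\mu$ supported on at most $N$ points satisfies*
$$w^{d+1}\,\mathsf B(\mu)+\frac{N^2}{w^{d-1}}\,\mathsf T(\mu)\ge c\qquad\text{for all }1\le w\le N^{1/d}.\tag{4}$$

*Interpretation.* The inequality passes to expectations, so it covers every generator, including TailDiff with any backbone and guidance schedule. Take $w$ to be a small multiple of $N^{1/(d+1)}$. Then $\mathbb E\mathsf B=O(N^{-1})$ forces $\mathbb E\mathsf T\gtrsim N^{-1-2/(d+1)}$. Taking $w=N^\varepsilon$ shows that tail error $N^{-2+o(1)}$ forces bulk error at least $N^{-o(1)}$.

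**The frontier.** Let $\mathsf T^\star_N(b)$ be the infimum of $\mathbb E\mathsf T$ over random batches of $N$ equally weighted scenarios with $\mathbb E\mathsf B\le b$.

**Theorem 2** (Sharp frontier). *Let Assumption 1 hold with $\nu>d/(d-1)$, and put $\gamma=\frac{d(d+1)}{(d-1)(d+\nu)}$. For every $\varepsilon>0$ there is $C$ such that, for all large $N$,*
$$\mathsf T_N^\star(b)\asymp N^{-2}\,b^{-\frac{d-1}{d+1}}\qquad\text{uniformly for }CN^{-1-1/d}\le b\le N^{-\gamma-\varepsilon}.$$
*The ray sampler attains this order.*

*Interpretation.* The range contains the oracle level $b\asymp1/N$ when $\nu>2d/(d-1)$, which is $\nu>2.5$ for five assets. For Gaussian targets it extends to $N^{-\varepsilon}$ for every small $\varepsilon>0$. The sampler works by moving the unavoidable discrepancy to hyperplanes near the origin, which the tail score does not see.

The gain also reaches the usual point summaries.

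**Corollary 1.** *If Assumption 1 holds with every index, then for each $\varepsilon>0$ a ray sampler satisfies*
$$\mathbb E\int\Big(|\mathrm{VaR}_\alpha(\widehat F_\theta)-\mathrm{VaR}_\alpha(F_\theta)|+|\mathrm{ES}_\alpha(\widehat F_\theta)-\mathrm{ES}_\alpha(F_\theta)|\Big)d\sigma=O(N^{-1+\varepsilon}).$$

**Heavy tails.**

**Theorem 3** (Optimal exponent for Student laws). *Let $p(y)\propto(1+y^{\mathsf T}\Sigma^{-1}y/\nu)^{-(d+\nu)/2}$, where $\Sigma$ is positive definite and $\nu>1$, and let $\alpha<1/2$. Then*
$$\inf_{y_1,\dots,y_N}\mathsf T\Big(\frac1N\sum_i\delta_{y_i}\Big)=N^{-2+\kappa+o(1)},\qquad
\kappa=\begin{cases}1/\nu,&\nu\in\{2,4,6,\dots\},\\[2pt] \max\{1/\nu,\ d/(d+\nu)\},&\text{otherwise.}\end{cases}$$
*The lower bound holds for every density $p\asymp(1+|y|)^{-d-\nu}$.*

*Interpretation.* For five assets, the optimal exponents at $\nu=4,5,6$ are $-7/4$, $-3/2$ and $-11/6$. The heavier-tailed $t_4$ law is therefore polynomially easier to represent than $t_5$. The theorem also shows that $\gamma$ cannot be lowered in Theorem 2 when $\nu$ is not even, since the frontier reaches the floor $N^{-2+d/(d+\nu)}$ at $b=N^{-\gamma}$.

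## 6 Discussion

Under the conditions of Theorem 2 with $\nu>2d/(d-1)$, the oracle's tail error can be reduced to order $N^{-1-2/(d+1)}$ with no loss in the order of the bulk error, and no further. The whole gain comes from dependence within the batch, because the law of each scenario is unchanged. A bound on individual marginals, such as Proposition 6 of Zhao et al. [2026], cannot detect either this gain or the bulk cost of going beyond it.

**Limitations and future work.** The results are asymptotic at fixed $d$ and $\alpha$, and we make no numerical claim at $N=1000$. They average over all long–short linear portfolios, and do not cover a fixed finite strategy list or nonlinear trading rules. The lower bounds concern the tail-law score rather than VaR and ES at one level. The sampler uses the true density, so estimation error is excluded. Whether diffusion guidance can reach the frontier remains open.

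## A Formal Background

### A.1 Spherical Designs

We use two published results. For each $t\ge1$, there is a $t$-design on $S^{d-1}$ with $O(t^{d-1})$ points [Bondarenko et al., 2013]. For $s>(d-1)/2$, every $t$-design satisfies
$$\Big|\frac1{|\mathcal D|}\sum_{u\in\mathcal D}\Phi(u)-\int\Phi\,d\sigma\Big|\le C_{s,d}\,t^{-s}\|\Phi\|_{H^s(S^{d-1})}\tag{5}$$
[Brauchart and Hesse, 2007; stated as Theorem 1 in Brauchart et al., 2012]. For $d=2$ we use $2t$ equally spaced points, for which (5) follows from Fourier series.

### A.2 Testing Against Projected Distribution Functions

The next lemma is a form of Radon inversion. Write $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$. For $f\in C_c^\infty(\mathbb R^d)$, define
$$Wf(\theta,x)=-\frac{\omega}{2(2\pi)^d}\int_{\mathbb R}i\tau|\tau|^{d-1}\hat f(\tau\theta)e^{i\tau x}d\tau .$$

**Lemma 1.** *Let $\pi$ be a finite signed measure with zero total mass and finite first absolute moment, and put $D(\theta,x)=\pi\{\theta\cdot y\le x\}$.*

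1. *$\int f\,d\pi=\langle D,Wf\rangle$, and $\|D\|^2=c_d\int|\hat\pi(\xi)|^2|\xi|^{-d-1}d\xi$.*
2. *If $\Theta=-\Theta\subset S^{d-1}$, then $\|Wf\|^2_{\Theta\times\mathbb R}=c_d'\int_{\xi/|\xi|\in\Theta}|\xi|^{d+1}|\hat f(\xi)|^2d\xi$.*
3. *$|Wf(\theta,x)|\lesssim\|f\|_{L^1}\operatorname{dist}(x,\theta\cdot\operatorname{supp}f)^{-d-1}$.*

*Proof.* Fourier inversion in polar coordinates gives $f(y)=\int h_\theta(\theta\cdot y)\,d\sigma$, with $h_\theta$ bounded and $h_\theta'=-Wf(\theta,\cdot)$. Integrating by parts in $x$ proves the first identity. The Fourier transform of $D(\theta,\cdot)$ is $\hat\pi(\tau\theta)/(i\tau)$. Plancherel's theorem in $x$ and polar coordinates now give both norm identities.

Finally, $\tau\mapsto\hat f(\tau\theta)$ is the Fourier transform of the projection of $f$, which is supported in $\theta\cdot\operatorname{supp}f$ and has $L^1$ norm at most $\|f\|_{L^1}$. Away from zero, the inverse transform of $\tau|\tau|^{d-1}$ is a constant multiple of $x^{-d-1}$, the constant being zero for odd $d$. This proves part 3. ∎

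## B Theoretical Results and Proofs

### B.1 Proof of Theorem 1

We build a test function that separates $\mu$ from $P$, and whose transform is large only on tail halfspaces.

**A patch in the tail.** Fix a unit vector $e_0$. Choose $y_0\in\operatorname{supp}P$ with $F_{e_0}(e_0\cdot y_0)<\alpha/2$. Since $F$ is jointly continuous, there is $\eta\in(0,1/4)$ such that $F_\theta(x)\le\alpha/2$ on
$$U=\{(\theta,x):|\theta-e_0|\le2\eta,\ |x-\theta\cdot y_0|\le2\eta\}.$$
Put $U^\pm=U\cup(-U)$. By (2) and (3), $\|\Delta\|^2_{U^\pm}\lesssim\mathsf T(\mu)$.

Fix a smooth $0\le\chi\le1$, supported in $|y-y_0|\le\eta$, with $m_0=\int\chi\,dP>0$. By absolute continuity, there is $A\ge1$ such that every set of volume at most $4^d/A$ has $P$-mass at most $m_0/2$.

**Thin empty boxes.** Fix an even $\psi\ge0$ in $C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\psi(\cdot-k)=1$. Put $\Lambda=AN/w^{d-1}$, so that $\Lambda\ge w$. For each unit vector $e$ with $|e-e_0|\le\eta$, choose orthonormal coordinates $(y_1,y')$, continuously in $e$, with $y_1=e\cdot y$.

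The functions $\psi((\Lambda y_1,wy')-k)$ are supported in open boxes of volume $2^d/(AN)$, and each point lies in at most $2^d$ boxes. Let $f_e$ be $\chi$ times the sum of those functions whose boxes contain no atom of $\mu$. The discarded boxes have total volume at most $4^d/A$. Hence
$$0\le f_e\le1,\qquad\int f_e\,d\mu=0,\qquad\int f_e\,dP\ge m_0/2 .$$
Also $|\partial_1^j\partial_{y'}^\beta f_e|\lesssim\Lambda^jw^{|\beta|}$. Let $\xi_\perp$ be the component of $\xi$ orthogonal to $e$, and put $\Omega_e(\xi)=(1+|\xi_\perp|^2/w^2)^d$. Plancherel's theorem gives
$$\int(1+|\xi|^2/\Lambda^2)\,\Omega_e(\xi)\,|\hat f_e(\xi)|^2d\xi\lesssim1.\tag{6}$$

**Averaging the orientation.** Let $f=\mathbb E_ef_e$, with $e$ uniform on its cap. Integrating over the angle $\phi$ between $e$ and the line through $\xi$ gives
$$\mathbb E_e\,\Omega_e(\xi)^{-1}\lesssim\int_0^{\pi/2}\Big(1+\frac{|\xi|^2\sin^2\phi}{w^2}\Big)^{-d}\sin^{d-2}\phi\,d\phi\lesssim\Big(\frac w{|\xi|}\Big)^{d-1}.$$
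By Cauchy–Schwarz, $|\hat f|^2\lesssim(w/|\xi|)^{d-1}\mathbb E_e[\Omega_e|\hat f_e|^2]$. Lemma 1(2) and (6) therefore yield
$$\|Wf\|^2\lesssim w^{d-1}\Lambda^2\asymp N^2/w^{d-1}.\tag{7}$$

**Outside the patch.** Let $\Theta$ be the set of directions at distance more than $2\eta$ from both $e_0$ and $-e_0$. If $\xi/|\xi|\in\Theta$, then $|\xi|\lesssim|\xi_\perp|$ for every $e$ in the cap. Thus $|\xi|^{d+1}\lesssim w^{d+1}\Omega_e(\xi)$. Jensen's inequality, Lemma 1(2) and (6) give $\|Wf\|^2_{\Theta\times\mathbb R}\lesssim w^{d+1}$.

Every other point outside $U^\pm$ has $|x-\theta\cdot y_0|>2\eta$. By Lemma 1(3), these points contribute $O(1)$. Hence
$$\|Wf\|^2_{(U^\pm)^c}\lesssim w^{d+1}.\tag{8}$$

Splitting the inner product over $U^\pm$ and its complement, we obtain from (7) and (8)
$$m_0/2\le|\langle\Delta,Wf\rangle|\lesssim\mathsf T(\mu)^{1/2}Nw^{-(d-1)/2}+\mathsf B(\mu)^{1/2}w^{(d+1)/2}.$$
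Squaring proves (4). ∎

### B.2 Error of the Ray Sampler

#### B.2.1 Collapsing onto Rays

For $x<0$, put $E[g](\theta,x)=(g^{\mathcal D}-g\,dy)\{\theta\cdot y\le x\}$.

**Lemma 2.** *Let $g$ be smooth and supported in $|y|\le2$, let $\mathcal D$ be a $t$-design satisfying (5), and let $K\ge d$ be an integer. The following hold with constants depending only on $d$, $K$ and bounds on finitely many derivatives of $g$.*

1. *$|g^{\mathcal D}(\mathbb R^d)-\int g|\lesssim t^{-K}$.*
2. *$|E[g](\theta,x)|\lesssim(t|x|)^{-K}$, and $E[g]=0$ for $x\le-2$.*
3. *$\|E[g]\|_{x<0}\lesssim t^{-(d+1)/2}$.*
4. *$x\,\partial_xE[g]=E[\operatorname{div}(yg)]$.*

*Proof.* Put $\Psi(u,s)=\omega\int_s^\infty g(ru)r^{d-1}dr$. Part 1 is (5) applied to $\Psi(\cdot,0)$.

The quantity $E[g](\theta,x)$ is the cubature error of the function equal to $\Psi(u,x/(\theta\cdot u))$ where $\theta\cdot u<0$, and to zero elsewhere. This function is smooth and vanishes unless $\theta\cdot u<x/2$. On that set, derivatives in $u$ of order $j$ of $x/(\theta\cdot u)$ are $O(|x|^{-j})$. Its $C^K$ norm is therefore $O(|x|^{-K})$, and (5) gives part 2.

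With $s=x/(\theta\cdot u)$,
$$x\,\partial_x\Psi(u,s)=-\omega s^dg(su)=\omega\int_s^\infty\operatorname{div}(yg)(ru)\,r^{d-1}dr .$$
This proves part 4.

For part 3, let $\pi=g^{\mathcal D}-g\,dy$. Then $\int f\,d\pi$ is the cubature error of
$$\Phi_f(u)=\omega\int_0^2(fg)(ru)\,r^{d-1}dr.$$
The rotation fields $y_i\partial_j-y_j\partial_i$ commute with the radial integral and generate the Sobolev norms of the sphere. Cauchy–Schwarz thus gives $\|\Phi_f\|_{H^m(S^{d-1})}\lesssim\|f\|_{H^m(\mathbb R^d)}$ for integers $m\ge0$. Interpolation extends this to $m=(d+1)/2$. By (5) and duality,
$$\int|\hat\pi(\xi)|^2(1+|\xi|^2)^{-(d+1)/2}d\xi\lesssim t^{-(d+1)}.$$
For $|\xi|\le1$, applying (5) with $f=e^{-i\xi\cdot y}-1$ gives $|\hat\pi(\xi)-\hat\pi(0)|\lesssim|\xi|t^{-K}$. Together with part 1, these bounds show that
$$\int|\hat\pi(\xi)-\hat\pi(0)|^2|\xi|^{-d-1}d\xi\lesssim t^{-(d+1)}.$$
Now apply Lemma 1(1) to $\pi-\hat\pi(0)\delta_0$, whose projected distribution function equals $E[g]$ for $x<0$. ∎

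#### B.2.2 Stratification

Under Assumption 1, compactness gives $0<\rho<\rho'$ and $\alpha'>\alpha$ with
$$F_\theta(-\rho')\le\alpha/2,\qquad F_\theta(-\rho)\ge\alpha'\qquad\text{for all }\theta.$$
On $I=[-\rho',-\rho]$, the densities $F'_\theta$ are uniformly bounded above and away from zero.

**Lemma 3.** *Let Assumption 1 hold. Let $Q$ be a probability law consisting of at most $M_k$ ray pieces of each level $k$. Suppose the pieces of level $k$ lie in $|y|\le2R_k$ and have total mass $O(R_k^{-\nu})$. Let $G_\theta$ be the projected distribution functions of $Q$, and put*
$$V=N^{1/\nu}+\sum_{R_k\le N^{1/\nu}}R_kM_k,\qquad s_\theta=\sup_I|G_\theta-F_\theta|.$$
*Stratifying $Q$ as in Section 4.2 gives $\mathbb E\mathsf B\lesssim\|G-F\|^2_{x<0}+V/N^2$. If $V/N$ and $\sup_\theta s_\theta$ are below a sufficiently small constant, then almost surely $J_\theta\subset I$ for all $\theta$, and*
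$$\mathbb E\mathsf T\lesssim\|G-F\|^2_{x\le-\rho}+\int s_\theta^2\,d\sigma+V/N^2 .$$

*Proof.* Fix $\theta$ and $x<0$. The noise $\widehat F_\theta(x)-G_\theta(x)$ is an average of $N$ independent centred indicators. We count those that are not constant.

The levels with $R_k>N^{1/\nu}$ fill a terminal interval of length $O(1/N)$, so they meet $O(1)$ strata. Call these strata far. Within any other piece, the preimage of the halfspace under $\Gamma$ is an interval, which is empty unless $|x|\le2R_k$. A stratum that is not far has a constant indicator unless it contains an endpoint of such an interval. At most $O(V)$ indicators are therefore nonconstant. This count and Hoeffding's inequality give
$$|\widehat F-G|\lesssim V/N,\qquad\Pr\{|\widehat F_\theta(x)-G_\theta(x)|\ge z\}\le2e^{-cN^2z^2/V}.\tag{9}$$

The variance of a far indicator, integrated over $x<0$, is at most $\mathbb E|X_i|$. Moreover,
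$$\sum_{i\text{ far}}\mathbb E|X_i|\lesssim N^{1/\nu}+N\sum_{R_k>N^{1/\nu}}R_k^{1-\nu}\lesssim N^{1/\nu}.$$
Each remaining level contributes $O(R_kM_k)$ to the integrated sum of variances. Thus $\mathbb E\|\widehat F-G\|^2_{x<0}\lesssim V/N^2$. Since $\mathsf B=2\|\Delta\|_{x<0}^2$ by (3), the bulk bound follows.

Under the smallness conditions, (9) gives $\widehat F_\theta(-\rho')<\alpha<\widehat F_\theta(-\rho)$. Hence $J_\theta\subset I$, and the averaged shape term is at most $\alpha^{-1}\|\Delta\|^2_{x\le-\rho}$. Its expectation has the required bound.

For $x$ in the interior of $J_\theta$, the level $\alpha$ lies between $F_\theta(x)$ and $\widehat F_\theta(x)$. So $z=|F_\theta(x)-\alpha|$ satisfies $z\le s_\theta+|\widehat F_\theta(x)-G_\theta(x)|$. Changing variables from $x$ to $z$ and using (9), the expected boundary term is at most a constant times
$$\int_0^\infty z\Big(\mathbf 1\{z\le2s_\theta\}+2e^{-cN^2z^2/(4V)}\Big)dz\lesssim s_\theta^2+V/N^2.\qquad∎$$

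#### B.2.3 The Combined Bound

**Proposition 1.** *Let Assumption 1 hold and fix an integer $K\ge d$. Put*
$$S_{\rm bulk}=\sum_kR_k^{1/2-\nu}t_k^{-(d+1)/2},\qquad S_{\rm tail}=\sum_kR_k^{1/2-\nu}\min\{t_k^{-(d+1)/2},(R_k/t_k)^K\},$$
*and define $V$ as in Lemma 3 with $M_k=t_k^{d-1}$. Suppose that $V=o(N)$ and that $t_k\to\infty$ with $N$ for each fixed $k$. Then, for large $N$, the ray sampler satisfies*
$$\mathbb E\mathsf B\lesssim S_{\rm bulk}^2+V/N^2,\qquad\mathbb E\mathsf T\lesssim S_{\rm tail}^2+V/N^2 .$$

*Proof.* All estimates below are uniform in $O$. Lemma 2(1) gives $|Z_O-1|\lesssim\sum_kR_k^{-\nu}t_k^{-K}\le S_{\rm tail}$, which tends to zero by dominated convergence. For $x<0$,
$$G_\theta(x)-F_\theta(x)=Z_O^{-1}\sum_kR_k^{-\nu}E[g_k](\theta,x/R_k)+(Z_O^{-1}-1)F_\theta(x).$$
Parts 2 and 3 of Lemma 2 give $\|G-F\|_{x<0}\lesssim S_{\rm bulk}$ and $\|G-F\|_{x\le-\rho}\lesssim S_{\rm tail}$.

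By part 4, applying $x\partial_x$ to a term of the sum over $k$ preserves its bounds. Apply $\sup_I|h|^2\lesssim\int_I(h^2+h'^2)$ to each term and then use the triangle inequality in $L^2(\sigma)$. This gives $\int s_\theta^2d\sigma\lesssim S_{\rm tail}^2$. Finally,
$$\sup_\theta s_\theta\lesssim|Z_O-1|+\sum_kR_k^{-\nu}\min\{1,(R_k/t_k)^K\}\to0 .$$
Lemma 3 now applies conditionally on $O$. ∎

### B.3 Proof of Theorem 2 and Corollary 1

**Choice of strengths.** Suppose that
$$N^{(\gamma+\varepsilon)/(d+1)}\le w\le N^{1/d}.\tag{10}$$
Take $t_k=\lceil wR_k^{-a}\rceil$, with $a$ slightly above $1/(d-1)$. Since $\nu>d/(d-1)$, we may assume that
$$\ell=\nu-\tfrac12-\tfrac{a(d+1)}2>0.$$
Summing geometric series gives
$$S_{\rm bulk}\lesssim w^{-(d+1)/2},\qquad V\lesssim w^{d-1}+N^{1/\nu}\lesssim w^{d-1}.$$
The last step uses $w^{d-1}\ge N^{d/(d+\nu)}\ge N^{1/\nu}$. The hypotheses of Proposition 1 hold uniformly over (10).

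For small $\eta>0$, split $S_{\rm tail}$ at $R_*=w^{(1-\eta)/(1+a)}$. When $R_k\le R_*$, we have $R_k/t_k\le w^{-\eta}$. Therefore
$$S_{\rm tail}\lesssim w^{-\eta K}+w^{-(d+1)/2}R_*^{-\ell}=w^{-\eta K}+w^{(d-1)/2}\,w^{-d-\ell(1-\eta)/(1+a)} .$$
As $a\downarrow1/(d-1)$ and $\eta\downarrow0$,
$$d+\frac{\ell(1-\eta)}{1+a}\longrightarrow\frac{(d-1)(d+\nu)}d=\frac{d+1}\gamma .$$
By (10), we can fix $a$ and $\eta$, and then $K$, so that $S_{\rm tail}\lesssim w^{(d-1)/2}/N$. Proposition 1 and $w^d\le N$ give, for some $C\ge1$,
$$\mathbb E\mathsf B\le Cw^{-(d+1)},\qquad\mathbb E\mathsf T\lesssim w^{d-1}/N^2 .$$

**Matching the budget.** For $b$ in the stated range, $w=(C/b)^{1/(d+1)}$ satisfies (10) and gives the upper bound. For the lower bound, we may assume $c\le1$ in Theorem 1. Take expectations in (4) with $w=(c/(2b))^{1/(d+1)}$, which lies in $[1,N^{1/d}]$ for large $N$. This gives $\mathbb E\mathsf T\ge\frac c2w^{d-1}/N^2$. ∎

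**Proof of Corollary 1.** By taking $\nu$ large, Theorem 2 supplies a sampler with $\mathbb E\mathsf T\lesssim N^{-2+\varepsilon}$ and $J_\theta\subset I$. Since $F_\theta'$ is bounded below on $I$, the boundary term is at least a constant times $|J_\theta|^2$. This bounds the VaR error.

ES is the mean of the tail law, so its error is at most $\int_{-\infty}^{-\rho}|\widehat F_\theta^\alpha-F_\theta^\alpha|\,dx$. By Cauchy–Schwarz, the range $[-N^\varepsilon,-\rho]$ contributes $O(N^{\varepsilon/2}(\mathbb E\mathsf T)^{1/2})$ on average. Since $\mathbb E\mu=P$, the rest contributes at most $2\alpha^{-1}\sup_\theta\int_{-\infty}^{-N^\varepsilon}F_\theta\,dx=O(N^{-1})$. ∎

### B.4 Proof of Theorem 3

For the two lower bounds, assume only that $p\asymp(1+|y|)^{-d-\nu}$. Then $F_\theta(-x)\asymp x^{-\nu}$ for $x\ge1$, uniformly in $\theta$. By (2) and (3), there is a constant $\rho'$ with $\|\Delta\|^2_{|x|\ge\rho'}\lesssim\mathsf T(\mu)$.

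#### B.4.1 A Lower Bound for Every Index

For a large constant $A$ and $AN^{1/\nu}\le x\le2AN^{1/\nu}$, we have $c/N\le F_\theta(-x)\le1/(2N)$. Since $\widehat F_\theta$ takes values in $N^{-1}\mathbb Z$, it follows that $|\Delta(\theta,-x)|\ge c/N$ on this range. Hence $\mathsf T(\mu)\gtrsim N^{-2+1/\nu}$.

#### B.4.2 A Lower Bound When the Index Is Not Even

Fix a small $\varepsilon>0$ and set
$$R=N^{1/(d+\nu)+\varepsilon},\qquad n=NR^{-\nu}\to\infty,\qquad h=n^{-1/d}.$$
Then $Rh\ge N^\varepsilon$. Suppose that $\mathsf T(\mu)\le R^{-2\nu-d}$ along a sequence $N\to\infty$. We derive a contradiction.

Rescale by $\tilde\mu(\cdot)=R^\nu\mu(R\,\cdot)$ and $\tilde P(\cdot)=R^\nu P(R\,\cdot)$. Each scenario now has mass $1/n$. The density of $\tilde P$ is $O(|y|^{-d-\nu})$ and is bounded below on $1\le|y|\le2$. The rescaled error $\tilde\Delta(\theta,x)=R^\nu\Delta(\theta,Rx)$ satisfies
$$|\tilde\Delta|\le R^\nu,\qquad\|\tilde\Delta\|^2_{|x|\ge\rho'/R}\lesssim R^{2\nu-1}\mathsf T(\mu)\le R^{-d-1}.\tag{11}$$

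**Step 1: mass bound.** A point with $|y|\ge r$ satisfies $\theta\cdot y\le-r/2$ for at least a fixed fraction of directions. Average the projected distribution function of $\tilde\mu$ over $\theta$ and over $x\in[-r/2,-r/4]$, and use (11). For each fixed $r>0$ and all large $N$, this gives
$$(\tilde\mu+\tilde P)\{|y|\ge r\}\le C_1r^{-\nu},\tag{12}$$
where $C_1$ does not depend on $r$.

**Step 2: empty cubes.** By (12), at most $C_1n$ scenarios have $|y|\ge1$. Fix a nonzero smooth radial function $0\le\chi\le1$, compactly supported in $1<|y|<2$. With $\psi$ as in Appendix B.1, let $f_0$ be $\chi$ times the sum of those $\psi(Ay/h-k)$ whose cubes contain neither a scenario nor its negative.

The discarded cubes that meet $\operatorname{supp}\chi$ have total volume $O(A^{-d})$. For a large constant $A$, we obtain an even function $0\le f_0\le1$ and a constant $m_0>0$ with
$$\int f_0\,d\tilde\mu=0,\qquad\int f_0\,d\tilde P\ge m_0,\qquad|\partial^\beta f_0|\lesssim h^{-|\beta|}.$$

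**Step 3: removing radial moments.** Fix an integer $m\ge1/\varepsilon$ and let $\mathcal J=\{2,4,\dots,2m\}$. By linear independence of powers, there are $\zeta_j\in C_c^\infty(1,2)$ with $\int\zeta_j(r)r^{-i-1}dr=\mathbf 1\{i=j\}$ for $i,j\in\mathcal J$. For $L>1$, put $L_j=L$ if $j<\nu$ and $L_j=1/L$ if $j>\nu$. These cases are exhaustive because $\nu$ is not an even integer. Define
$$f(ru)=f_0(ru)-\sum_{j\in\mathcal J}L_j^{\,j}\,\zeta_j(r/L_j)\int_1^2f_0(su)s^{-j-1}ds .$$
By construction,
$$\int_0^\infty f(ru)r^{-j-1}dr=0\qquad(u\in S^{d-1},\ j\in\mathcal J).\tag{13}$$

The $j$th correction is $O(L_j^j)$ and is supported in $|y|\ge L_j$. By (12), its absolute integral against $\tilde\mu+\tilde P$ is $O(L^{-|j-\nu|})$, with a constant independent of $L$. We can therefore fix $L$ so that, for all large $N$,
$$\Big|\int f\,d(\tilde\mu-\tilde P)\Big|\ge m_0/2 .$$
The function $f$ is even, is supported in a fixed annulus, and satisfies $|\partial^\beta f|\lesssim h^{-|\beta|}$. Consequently $\|Wf\|\lesssim h^{-(d+1)/2}$, and $|\hat f(\xi)|\lesssim(1+h|\xi|)^{-K}$ for every $K$.

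**Step 4: flatness at the centre.** Since $f$ is even, $Wf$ is odd in $x$, and its even-order derivatives vanish at $x=0$. For $j\in\mathcal J$, put
$$\varphi(ru)=r^j\int_0^rf(su)s^{-j-1}ds.$$
By (13), $\varphi\in C_c^\infty$, and $f=y\cdot\nabla\varphi-j\varphi$. Taking Fourier transforms gives
$$\tau^{j+d-1}\hat f(\tau\theta)=-\partial_\tau\big(\tau^{j+d}\hat\varphi(\tau\theta)\big)\qquad(\tau>0).$$
The derivative $\partial_x^{j-1}Wf(\theta,0)$ is a constant multiple of the integral of the left side over $\tau>0$, so it vanishes. Thus all derivatives of order at most $2m$ vanish at zero. Taylor's theorem yields
$$|Wf(\theta,x)|\lesssim|x|^{2m+1}\int|\tau|^{2m+1+d}|\hat f(\tau\theta)|\,d\tau\lesssim|x|^{2m+1}h^{-2m-2-d}.$$

**Step 5: contradiction.** Apply Lemma 1(1), splitting the integral at $|x|=\rho'/R$. By (11) and $R^\nu h^{-d}=N$,
$$m_0/2\le|\langle\tilde\Delta,Wf\rangle|\lesssim(Rh)^{-(d+1)/2}+N(Rh)^{-2m-2}\longrightarrow0 .$$
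This is impossible. For all large $N$, every equally weighted batch therefore satisfies
$$\mathsf T(\mu)>R^{-2\nu-d}=N^{-2+d/(d+\nu)-\varepsilon(2\nu+d)}.$$

#### B.4.3 Matching Constructions

Student laws satisfy Assumption 1 when $\alpha<1/2$. It suffices to bound $\mathbb E\mathsf T$, since some realisation does at least as well as the mean.

**The case $\nu>d/(d-1)$.** Theorem 2 at $b=N^{-\gamma-\varepsilon}$, for small $\varepsilon$, gives $\mathbb E\mathsf T\lesssim N^{-2+d/(d+\nu)+\varepsilon}$.

**The case $1<\nu\le d/(d-1)$.** Put $R_*=N^{1/\nu}$ and $t_k=\lceil(R_*/R_k)^{1/(d-1)}\rceil$. Then $V\lesssim R_*\log N$. For $R_k\le R_*$, the $k$th term of $S_{\rm bulk}$ is at most
$$R_*^{1/2-\nu}(R_k/R_*)^{d/(d-1)-\nu}\le R_*^{1/2-\nu}.$$
The remaining terms sum to $O(R_*^{1/2-\nu})$. Since $S_{\rm tail}\le S_{\rm bulk}$, Proposition 1 gives $\mathbb E\mathsf T\lesssim N^{-2+1/\nu}\log^2N$.

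**The case of even $\nu$.** Use the same design $\mathcal D$ at every level, with strength $t=\lceil N^\varepsilon\rceil$. By adjoining its reflection, assume $\mathcal D=-\mathcal D$. For $x<0$, the design average of
$$H(u)=\frac\omega2\int_{|x|/|\theta\cdot u|}^\infty p(ru)r^{d-1}dr$$
is $p^{\mathcal D}\{\theta\cdot y\le x\}$, and its $\sigma$-average is $F_\theta(x)$. Substituting $r=|x|/(z|\theta\cdot u|)$ gives
$$H(u)=C\,\frac{|\theta\cdot u|^\nu}{|x|^\nu}\int_0^1\Big(\frac{z^2(\theta\cdot u)^2}{x^2}+\frac{u^{\mathsf T}\Sigma^{-1}u}{\nu}\Big)^{-(d+\nu)/2}z^{\nu-1}dz .$$
For even $\nu$, the factor $|\theta\cdot u|^\nu$ is a polynomial. Hence $\|H\|_{C^K}\lesssim|x|^{-\nu}$ for every $K$, uniformly in $\theta$ and $x\le-\rho$.

The total mass on the ray through $u$ is proportional to $(u^{\mathsf T}\Sigma^{-1}u)^{-d/2}$, which is also smooth. By (5), the normalised ray law satisfies
$$|G_\theta(x)-F_\theta(x)|\lesssim t^{-K}|x|^{-\nu}\qquad(x\le-\rho).$$
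Choose $K\ge\max\{d,1/\varepsilon\}$. Apply Lemma 3 with $V\lesssim t^{d-1}N^{1/\nu}$, which is $o(N)$ for small $\varepsilon$. This gives $\mathbb E\mathsf T\lesssim N^{-2+1/\nu+(d-1)\varepsilon}$.

Since $\varepsilon$ is arbitrarily small, these constructions match the lower bounds of Appendices B.4.1 and B.4.2. ∎
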